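\documentclass[a4paper, 11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{setspace}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bmu}{\boldsymbol{\mu}}

\title{The minimax rate in clustered panel models with diverging variances and heavy tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\allowdisplaybreaks

\begin{document}

\onehalfspacing

\maketitle

\begin{abstract}
We find the best possible rate for estimating the means of $G \geq 2$ separated latent groups of non-negligible size from a panel with $N$ units and $T$ periods. The errors are independent and centered. Their distribution is unit-specific, constant over time, and restricted only by a bound on the cross-sectional average of the $p$th moments. For $p = 2$ the minimax rate is $(NT)^{-1/2} + T^{-1}(T/N)^{2^{-G}}$. Thus the root $NT$ rate is attainable if and only if $N = O(T)$, and each additional group halves the exponent of $N$ in the second term. We obtain the rate for all $2 \leq p \leq 2G$. Exactly $2G$ moments are needed for root $NT$ estimation without a restriction on the relative size of $N$ and $T$.
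\par
\vspace{4mm}
\textit{Keywords:} Panel data, latent groups, misclassification, heavy tails, minimax lower bound.
\par
\vspace{1mm}
\textit{JEL codes:} C14, C23, C38
\end{abstract}

\section{Introduction}

In a panel with $N$ units, $T$ periods and a few latent groups, one would like to estimate the group-specific parameters as precisely as if the memberships were known. The standard argument shows that, with probability approaching one, all units are classified correctly (Bonhomme and Manresa 2015; Su, Shi, and Phillips 2016). Dzemski and Okui (2021) show that this is more than is needed. In a model with group-specific means they let the error variances of individual units diverge, so that some units may be misclassified in the limit. They prove that \emph{kmeans} is still root $NT$-consistent. Their conditions include sub-exponential tails for the standardized errors and a bound of $o(\sqrt{N/T})$ on the number of potentially misclassified units.

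Dzemski and Okui (2021) point to two extensions. They remark that heavier tails can be accommodated by changing the condition on the misclassified units. They also suggest that more misclassification leads to a slower rate. With known memberships and independent errors neither issue arises: the group averages are root $NT$-consistent as soon as the \emph{average} error variance is bounded. This raises the question of how close any feasible estimator can come to that benchmark.

In this paper we answer the question for independent errors that are identically distributed over time. Suppose that there are $G \geq 2$ separated groups of non-negligible size and that the average variance is bounded. We show that the minimax rate is
\begin{align}
\label{eq:intro}
	\frac{1}{\sqrt{NT}} + \frac{1}{T} \left( \frac{T}{N} \right)^{2^{-G}}.
\end{align}
The upper and lower bounds agree up to constants. If $N/T \to \infty$, then no estimator is uniformly root $NT$-consistent. The cost of not knowing the memberships falls with $N$, but only as $N^{-1/4}$ for two groups, $N^{-1/8}$ for three groups, and $N^{-1/16}$ for four.

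We refine \eqref{eq:intro} in both of the directions mentioned above. First, we find the rate when the average $p$th moment is bounded. The root $NT$ rate is attainable for all sequences $N, T \to \infty$ if and only if $p \geq 2G$. Second, for $\log N = o(T)$, we find the rate when at most $m$ units are potentially misclassified. If $p = 2$ and $N/T \to \infty$, the root $NT$ rate is then attainable if and only if $m = O(\sqrt{N/T})$. Hence, once the tail condition is removed, no estimator tolerates a larger order of such units than Dzemski and Okui (2021) allow.

The lower bound comes from rare large shocks. A unit can follow the mean of one group in almost all periods and yet belong to another group. Correcting for such units relies on those that are hit repeatedly, and these can be hidden among other volatile units. With more groups, the hiding can be repeated with larger shocks. Our estimator mirrors this construction. It multiplies $G$ block averages that are clipped at $G$ different levels.

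Later work in this framework gives sufficient conditions for particular procedures. Nishi and Okui (2026) use diverging variances to study inference on unit-specific coefficients, in a regime where the group-specific coefficients remain root $NT$-consistent. Nishi (2025) treats small groups under uniform moment bounds. Rates that deteriorate with the number of components are known for parametric mixtures (Heinrich and Kahn 2018; Wu and Yang 2020). There the exponent is of order $1/G$, and the deterioration disappears when the components are separated and have non-negligible weights. In \eqref{eq:intro} it occurs under both of these conditions, and the exponent is $2^{-G}$. Work on estimation under unknown unequal variances, such as Pensia, Jog, and Loh (2019) and Liang and Yuan (2020), concerns a single common mean. We know of no earlier lower bound for latent group means under an average moment condition that exceeds the parametric rate.

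Several ingredients of our proofs are classical. Component means are recovered as the roots of a polynomial in Lindsay (1989) and, from repeated measurements, in Rabani, Schulman, and Swamy (2014). Moving a mean by a rare shock goes back to Bahadur and Savage (1956); Devroye et al.\ (2016) use this device and also review the median of means. We compare two priors (Tsybakov 2009, Section~2.7.4) and match their moments, in the spirit of Lepski, Nemirovski, and Spokoiny (1999) and, for Poisson mixtures, Wu and Yang (2016). What we add is the recursion over the size of the shocks, in the estimator and in the lower bound.

\section{Setting}

We use the model of Dzemski and Okui (2021). Unit $i \in \{1, \dotsc, N\}$ has an unknown, non-random membership $g_i^0 \in \{1, \dotsc, G\}$ and outcomes
\begin{align*}
	y_{it} = \mu^0_{g_i^0} + u_{it}, \qquad t = 1, \dotsc, T.
\end{align*}
The number of groups $G \geq 2$ is fixed and known. We label the groups in the order of their means and take the parameter space to be
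\begin{align*}
	\mathcal{M} = \left\{ \bmu \in [-B, B]^G : \mu_{g+1} - \mu_g \geq M \text{ for } 1 \leq g < G \right\},
\end{align*}
where $M > 0$ and $B \geq 2GM$ are known constants. Fix a known real number $p \in [2, 2G]$ and define
\begin{align}
\label{eq:gamma}
	k = \lfloor p/2 \rfloor, \qquad
	\gamma = \frac{p}{p + 2k} \left( 1 - \frac{1}{p} \right)^{G - k}, \qquad
	n = \frac{N}{T^{p-1}}, \qquad
	\eta_{N,T} = \frac{n^{-\gamma}}{T^{p-1}} = \frac{n^{1 - \gamma}}{N}.
\end{align}
We have $\gamma = 2^{-G}$ if $p = 2$ and $\gamma = 1/2$ if $p = 2G$. If $p < 2G$, then $\gamma \leq (p-1)/(p+2k) < 1/2$.

Our estimator is defined as follows. Take $G + 2$ disjoint blocks of $T_0 = \lfloor T/(G+2) \rfloor$ periods. Let $X_{i0}, \dotsc, X_{iG}$ be the averages of $y_{it}$ over the first $G+1$ blocks. The last block is used for screening. If $p = 2$, put $h_i = 1$. If $p > 2$, let $h_i$ indicate that $\abs{y_{it}} \leq T^{\alpha}$ throughout the last block, where $\alpha = 1/4 + 1/(2p)$. Let $\rho = \max\{1, n\}^{\gamma}$ and $J_j = \rho^{(p/(p-1))^j / p}$. These levels satisfy $J_j \geq 1$ and
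\begin{align}
\label{eq:levels}
	J_j^{p-1} = \rho \, J_1 \dotsm J_{j-1}, \qquad j = 1, \dotsc, G.
\end{align}
For $p = 2$ they are $\rho, \rho^2, \rho^4, \dotsc$. Let $W_{ij}$ be the projection of $X_{ij}$ on $[-(B+1)J_j, (B+1)J_j]$. Let $\mathcal{V}$ be the finite family of intervals $[aM/4, (a+2)M/4]$, $a \in \mathbb{Z}$, that meet $[-B, B]$. The estimator is
\begin{align}
\label{eq:estimator}
	\hat{\bmu} \in \arg\min_{\bmu \in \mathcal{M}} \max_{V \in \mathcal{V}} \abs{\Psi_V(\bmu)},
	\qquad
	\Psi_V(\bmu) = \frac{1}{N} \sum_{i=1}^N h_i \, 1(X_{i0} \in V) \prod_{j=1}^G (W_{ij} - \mu_j).
\end{align}
Without clipping, the product would have mean zero at $\bmu^0$ whichever group unit $i$ belongs to.

\section{Main results}

We let $N, T \to \infty$ and, unless stated otherwise, do not restrict their relative size. Fix $A > 0$ and $0 < q_{\min} < 1/G$. Let $\mathcal{P}$ be the class of distributions of the panel that satisfy the following assumption.

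\begin{assumption}
\label{as:main}
\begin{enumerate}[label=\roman*)]
\item \label{as:indep}
The $u_{it}$ are independent over $i$ and $t$. For each $i$ they are identically distributed over $t$, with mean zero and variance $\sigma_i^2 > 0$.
\item \label{as:moment}
$N^{-1} \sum_{i=1}^N \E \abs{u_{i1}}^p \leq A$.
\item \label{as:sep}
$\bmu^0 \in \mathcal{M}$.
\item \label{as:size}
Each group has at least $q_{\min} N$ members.
\end{enumerate}
\end{assumption}

Part~\ref{as:indep} excludes serial and cross-sectional dependence, so neither is responsible for our lower bound. Part~\ref{as:moment} lets individual variances diverge. For $p = 2$ it says that the average variance is bounded. Parts~\ref{as:sep} and~\ref{as:size} are the usual conditions on separation and group size. Assumption~\ref{as:main} implies Assumption~1 of Dzemski and Okui (2021), and it makes the averages over the true groups root $NT$-consistent. It does not imply their sub-exponential condition on $u_{it}/\sigma_i$.

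We write $\norm{\cdot}$ for the maximum norm. All $O_p$ statements are uniform over the class in question. We call $r_{N,T}$ the \emph{minimax rate} on a class if some estimator has error $O_p(r_{N,T})$ and, for some $c > 0$ and all large $N$ and $T$,
\begin{align*}
	\inf_{\tilde{\bmu}} \sup_{P} P \left( \norm{\tilde{\bmu} - \bmu^0} \geq c \, r_{N,T} \right) \geq \frac{1}{4}.
\end{align*}
The infimum is over all estimators and the supremum is over the class.

We begin with the upper bound.

\begin{lemma}[Upper bound]
\label{lem:upper}
On $\mathcal{P}$, the estimator \eqref{eq:estimator} satisfies $\norm{\hat{\bmu} - \bmu^0} = O_p((NT)^{-1/2} + \eta_{N,T})$.
\end{lemma}

The clipping levels have to differ because the biases of the factors multiply. Clipping factor $j$ causes a bias proportional to $J_j^{1-p}$, which the earlier factors can magnify by $J_1 \dotsm J_{j-1}$. The recursion \eqref{eq:levels} makes all these contributions equal. The next lemma shows that the resulting rapid growth of the levels reflects a real obstacle.

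\begin{lemma}[Lower bound]
\label{lem:lower}
Let $p < 2G$. There is $\delta > 0$ such that the following holds for all large $N$ and $T$ with $N \geq T^{p-1}$, all $1 \leq m \leq N$, and $\eta = \delta \min\{m/N, \eta_{N,T}\}$. For every estimator $\tilde{\bmu}$ there is $P \in \mathcal{P}$ under which at most $m$ units have $\E\abs{u_{i1}}^p > A$ and
\begin{align*}
	P \left( \abs{\tilde{\mu}_1 - \mu_1^0} \geq \eta/2 \right) \geq 1/4.
\end{align*}
\end{lemma}

Here is an informal account for $G = p = 2$. Take units whose outcome fluctuates around zero, apart from shocks of size $HT$. Under one hypothesis, each unit expects $\eta/H$ shocks in the sample and so has mean $\eta$. Under the other, a fraction $\eta$ of the units expect $1/H$ shocks and have mean one, which puts them in the second group. The rest have mean zero. The expected number of shocks is the same, and the hypotheses differ mainly through about $N\eta/H^2$ units that are hit twice. Now add $d$ units with mean zero, each of which expects one shock of either sign. They conceal the difference if $N\eta/H^2 \lesssim \sqrt{d}$. The average variance is bounded if $\eta H T \lesssim 1$ and $d H^2 T \lesssim N$. These constraints can be met with $H = (N/T)^{1/4}$ and $\eta \asymp 1/(HT)$. For general $G$ the proof proceeds by induction, with a larger shock at each step.

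Together with the parametric lower bound, the two lemmas give our main result.

\begin{theorem}
\label{th:rate}
Let $G \geq 2$ and $2 \leq p \leq 2G$, and let $\gamma$ be as in \eqref{eq:gamma}. The minimax rate on $\mathcal{P}$ is
\begin{align*}
	\frac{1}{\sqrt{NT}} + \frac{1}{T^{p-1}} \left( \frac{T^{p-1}}{N} \right)^{\gamma}.
\end{align*}
\end{theorem}

It follows that uniform root $NT$ estimation on $\mathcal{P}$ is possible if and only if
\begin{align*}
	N^{1 - 2\gamma} = O \left( T^{2(p-1)(1-\gamma) - 1} \right).
\end{align*}
For $p = 2$ the condition is $N = O(T)$. It is much weaker for larger $p$; for example, it is $N = O(T^{11})$ if $p = 4$ and $G = 3$. Still, for each $p < 2G$ it fails when $N$ is a large enough power of $T$. For $p = 2G$ it always holds. By Jensen's inequality, a bound on any higher average moment is then also sufficient.

For $p = 2$ we can compare the minimax rate with a simple bound for \emph{kmeans}. This estimator minimizes $\sum_{i,t} (y_{it} - \mu_{g_i})^2$ over the memberships and $\bmu \in [-B,B]^G$. We sort its components in increasing order.

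\begin{proposition}
\label{prop:kmeans}
On $\mathcal{P}$, the \emph{kmeans} estimator has error $O_p((NT)^{-1/2} + T^{-1})$.
\end{proposition}

So for $p = 2$, \emph{kmeans} is uniformly root $NT$-consistent whenever any estimator is. If $N \geq T$, its bound can be improved by a factor of order $(N/T)^{2^{-G}}$ and no more.

Finally, we restrict the number of units that are hard to classify. Following Dzemski and Okui (2021), call unit $i$ \emph{potentially misclassified} if
\begin{align}
\label{eq:noisy}
	\sigma_i > \frac{M}{140} \sqrt{\frac{T}{\log N}}.
\end{align}
For a known integer $0 \leq m \leq N$, which may depend on $N$ and $T$, let $\mathcal{P}(m)$ consist of the distributions in $\mathcal{P}$ with at most $m$ such units.

\begin{theorem}
\label{th:m}
Let $G \geq 2$, $2 \leq p \leq 2G$ and $\log N = o(T)$. The minimax rate on $\mathcal{P}(m)$ is
\begin{align*}
	\frac{1}{\sqrt{NT}} + \min \left\{ \frac{m}{N}, \; \frac{1}{T^{p-1}} \left( \frac{T^{p-1}}{N} \right)^{\gamma} \right\}.
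\end{align*}
\end{theorem}

The case $m = 0$ shows that heavy tails alone do no harm. The slower rate comes from combining them with diverging variances.

For $p = 2$ and $N/T \to \infty$ there are three regimes. The rate is root $NT$ if and only if $m = O(\sqrt{N/T})$. This is the first component of condition~(3) in Dzemski and Okui (2021), with $O$ in place of $o$. Beyond this point the error grows in proportion to $m$. It stops growing when $m$ reaches the order $(N/T)^{1 - 2^{-G}}$.

\section{Conclusion}

With independent errors and only an average moment condition, unknown memberships can slow down every estimator of the group means. We have determined by how much, as a function of the number of groups, the number of moments and the number of potentially misclassified units. In this class, the trade-off between misclassification and precision that Dzemski and Okui (2021) suggest for \emph{kmeans} holds for all estimators, up to a point at which it saturates.

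Our lower bound uses heavy tails, and we make no claim about the smaller class in which the standardized errors are sub-exponential. Our estimator needs to know $p$, and our constants depend on $G$. Adaptation to $p$ and a growing number of groups remain open.

\appendix

\section{Appendix: Mathematical proofs}

Throughout, $N$ and $T$ are large. The letter $C$ denotes a constant that depends only on $(G, p, A, B, M, q_{\min})$ and may change from line to line.

\begin{lemma}
\label{lem:screen}
Let $\xi_i = X_{i0} - \mu^0_{g_i^0}$ and $\lambda_i = \E[\abs{\xi_i}^p 1(\abs{\xi_i} > 1)]$. Under Assumption~\ref{as:main},
$\sum_{i=1}^N \E[h_i] \lambda_i \leq C n$.
\end{lemma}

\begin{proof}
For $p = 2$ this follows from $\lambda_i \leq \sigma_i^2/T_0$. Let $p > 2$, so that $1/p < \alpha < 1/2$, and put $\pi_i = P(\abs{u_{i1}} > 2T^{\alpha})$. Once $T^{\alpha} \geq B$, we have $\E h_i \leq e^{-T_0 \pi_i}$.

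Write $\xi_i = \xi_i' + \xi_i''$, where $\xi_i'$ and $\xi_i''$ are the centered block averages of $u_{it} 1(\abs{u_{it}} \leq 2T^{\alpha})$ and $u_{it} 1(\abs{u_{it}} > 2T^{\alpha})$. Then
\begin{align*}
	\lambda_i \leq 2^p \E \left[ \abs{\xi_i'}^p 1(\abs{\xi_i'} > 1/2) \right] + 2^p \E \abs{\xi_i''}^p.
\end{align*}
Hoeffding's inequality gives $P(\abs{\xi_i'} > z) \leq 2 \exp(-z^2 T^{1 - 2\alpha}/C)$, so the first term is at most $C T^{1-p}$. By the inequalities of Rosenthal and H\"older,
\begin{align*}
	\E \abs{\xi_i''}^p
	&\leq C T^{1-p} \E \abs{u_{i1}}^p + C \left( T^{-1} \E \left[ u_{i1}^2 1(\abs{u_{i1}} > 2T^{\alpha}) \right] \right)^{p/2}
	\\
	&\leq C T^{1-p} \E \abs{u_{i1}}^p \left( 1 + (T\pi_i)^{p/2 - 1} \right).
\end{align*}
Since $e^{-T_0\pi_i} (T\pi_i)^{p/2-1} \leq C$, we obtain $\E[h_i]\lambda_i \leq C T^{1-p}(1 + \E\abs{u_{i1}}^p)$. Now sum over $i$.
\end{proof}

\begin{lemma}
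\label{lem:products}
Let $\zeta_{ij} = W_{ij} - \mu^0_{g_i^0}$. Under Assumption~\ref{as:main}, for each group $g$, each $V \in \mathcal{V}$ and each non-empty $S \subset \{1, \dotsc, G\}$,
\begin{align*}
	\E \Bigl\lvert \sum_{i : g_i^0 = g} h_i \, 1(X_{i0} \in V) \prod_{j \in S} \zeta_{ij} \Bigr\rvert
	\leq C \left( \sqrt{N/T} + n^{1-\gamma} \right).
\end{align*}
\end{lemma}

\begin{proof}
The summands are independent, and so are the factors of each summand. Put $\xi_{ij} = X_{ij} - \mu^0_{g_i^0}$, which is distributed as $\xi_i$. By the definition of $W_{ij}$,
\begin{align*}
	\abs{\zeta_{ij}} \leq \min\{\abs{\xi_{ij}}, (2B+1)J_j\}
	\quad \text{and} \quad
	\abs{\zeta_{ij} - \xi_{ij}} \leq \abs{\xi_{ij}} 1(\abs{\xi_{ij}} > J_j).
\end{align*}
In particular $\abs{\E \zeta_{ij}} \leq \lambda_i J_j^{1-p}$. Use this for $l = \max S$, and use $\abs{\E\zeta_{ij}} \leq CJ_j$ for the other $j \in S$. By \eqref{eq:levels},
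\begin{align*}
	\prod_{j \in S} \abs{\E \zeta_{ij}} \leq C \lambda_i J_l^{1-p} J_1 \dotsm J_{l-1} = C \lambda_i / \rho.
\end{align*}
By Lemma~\ref{lem:screen}, the mean of the sum is at most $Cn/\rho \leq C n^{1-\gamma}$ in absolute value.

Next let $\tau_i^2 = \sigma_i^2/T_0$. The second moment of summand $i$ is at most
\begin{align*}
	C \, \E[h_i] \prod_{j \in S} \min\{\tau_i, J_j\}^2.
\end{align*}
If $\tau_i \leq 2$, this is at most $C\tau_i^2$. Such units contribute at most $CN/T$ to the variance.

If $\tau_i > 2$, then $\tau_i^p \leq \E\abs{\xi_i}^p \leq 1 + \lambda_i$ implies $\tau_i^p \leq 2\lambda_i$. Moreover $\min\{\tau_i, J_j\} \geq 1$ for all $j$, so we may extend the product to $j = 1, \dotsc, G$. For $p = 2G$ the product is at most $\tau_i^p$. For $p < 2G$ put $l = G - k \geq 1$. Bound the factors with $j < l$ by $J_j^2$, factor $l$ by $\tau_i^{p-2k} J_l^{2k+2-p}$, and the last $k$ factors by $\tau_i^2$. By \eqref{eq:levels} and $J_l^{p+2k} = \rho^{1/\gamma}$, the product is at most
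\begin{align*}
	\tau_i^p \, J_l^{p + 2k} / \rho^2 = \tau_i^p \max\{1, n\}^{1 - 2\gamma}.
\end{align*}
In both cases Lemma~\ref{lem:screen} shows that the units with $\tau_i > 2$ contribute at most $C(n + n^{2 - 2\gamma})$ to the variance. Since $n \leq N/T$, the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Let $r = (NT)^{-1/2} + \eta_{N,T}$, which tends to zero. Define
\begin{align*}
	f_{\bmu}(z) = \prod_{j=1}^G (z - \mu_j),
	\qquad
	\omega_{V,g} = \frac{1}{N} \sum_{i : g_i^0 = g} h_i \, 1(X_{i0} \in V).
\end{align*}
Write $W_{ij} - \mu_j = \zeta_{ij} + (\mu^0_{g_i^0} - \mu_j)$ and expand the product in \eqref{eq:estimator}. By Lemma~\ref{lem:products},
\begin{align*}
	\sup_{\bmu \in \mathcal{M}} \max_{V \in \mathcal{V}} \Bigl\lvert \Psi_V(\bmu) - \sum_{g=1}^G \omega_{V,g} f_{\bmu}(\mu_g^0) \Bigr\rvert = O_p(r).
\end{align*}
We have $f_{\bmu^0}(\mu_g^0) = 0$ for all $g$. Since $\hat{\bmu}$ is a minimizer, $\sum_g \omega_{V,g} f_{\hat{\bmu}}(\mu_g^0) = O_p(r)$ for all $V \in \mathcal{V}$.

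For each $g$ choose $V_g \in \mathcal{V}$ with midpoint within $M/8$ of $\mu_g^0$. If $\abs{\xi_i} \leq M/8$, then $X_{i0} \in V_g$ holds exactly when $g_i^0 = g$. By Markov's inequality, the expected fraction of units with $\abs{\xi_i} > M/8$ is $O(T^{-1})$. The expected fraction with $h_i = 0$ is zero for $p = 2$ and $O(T^{1 - p\alpha}) = o(1)$ for $p > 2$. Hence the matrix $(\omega_{V_g, g'})_{g,g'}$ differs by $o_p(1)$ from the diagonal matrix of group shares. By Assumption~\ref{as:main}\ref{as:size}, $f_{\hat{\bmu}}(\mu_g^0) = O_p(r)$ for all $g$.

Since $\hat{\bmu} \in \mathcal{M}$, all components of $\hat{\bmu}$ except the one nearest to $\mu_g^0$ are at least $M/2$ away from $\mu_g^0$. The nearest one is therefore within $O_p(r)$ of $\mu_g^0$. With probability approaching one, different groups have different nearest components. As both vectors are ordered, the component nearest to $\mu_g^0$ is then $\hat{\mu}_g$.
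\end{proof}

We now prepare the proof of Lemma~\ref{lem:lower}. Let $p < 2G$, so that $k < G$. We work with finite signed measures on $\mathbb{R}^T$ that are concentrated on countable sets. Products, powers and exponentials of measures refer to convolution, and $1$ is the point mass at the origin. Series converge absolutely in the total variation norm. Absolute values and inequalities apply to the mass at each point, so that $\abs{\nu\nu'} \leq \abs{\nu}\abs{\nu'}$. We write $\nu^*$ for the image of $\nu$ under $y \mapsto -y$.

For real $J \neq 0$, let $U_J$ be the uniform distribution on the $T$ vectors that have one coordinate equal to $JT$ and all others equal to zero. Put
\begin{align*}
	L_J = U_J - 1, \qquad D_J = L_J / J.
\end{align*}
A \emph{type} is a measure $F = e^{\Lambda}$, where $\Lambda = \sum_J c_J L_J$ is a finite sum with $c_J \geq 0$. It is the law of $T$ independent copies of $Y = T \sum_J J Z_J$, where the $Z_J$ are independent Poisson variables with means $c_J/T$. We call $\E Y = \sum_J c_J J$ the \emph{mean} of $F$ and
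\begin{align*}
	[F] = \left( T^{1-p} \, \E \abs{Y}^p \right)^{1/p}
\end{align*}
its \emph{size}. A product of types is a type, and the means add. The reflection $F^*$ is a type with the same size and the opposite mean. A Poisson variable with mean $c \leq G$ has $p$th moment at most $Cc$. This and Minkowski's inequality give
\begin{align}
\label{eq:size}
	[FF'] \leq [F] + [F'], \qquad [e^{cL_J}] \leq C c^{1/p} \abs{J} \quad \text{for } 0 \leq c \leq G.
\end{align}
Suppose that $c = \sum_J c_J \leq 2$, and write $\Lambda = U - c$ with $U \geq 0$. Expanding $e^{\epsilon\Lambda} = e^{-\epsilon c} e^{\epsilon U}$ in powers of $U$ and using $e^U \leq e^2 e^{\Lambda}$ gives
\begin{align}
\label{eq:dom}
	1 + U \leq e^2 e^{\Lambda}, \qquad \abs{e^{\epsilon\Lambda} - 1} \leq 2 e^2 \epsilon \, e^{\Lambda} \quad \text{for } 0 \leq \epsilon \leq 1.
\end{align}

Call a type \emph{admissible} if its mean lies in $\{0, 1, \dotsc, G-1\}$. For $s \geq 1$ and $x > 0$ define
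\begin{align}
\label{eq:K}
	K(\nu; s, x) = \inf \Bigl\{ \sum_j \abs{w_j} (s + [F_j])^p + x \sum_j b_j (s + [Q_j])^{p/2} \Bigr\}.
\end{align}
The infimum is over countable families of admissible types $F_j, Q_j$ and numbers $w_j \in \mathbb{R}$, $b_j > 0$ such that
\begin{align}
\label{eq:rep}
	\Bigl\lvert \nu - \sum_j w_j F_j \Bigr\rvert \leq \sum_j b_j Q_j.
\end{align}
This is a variant of Peetre's $K$-functional from interpolation theory. Units of type $F_j$ will imitate $\nu$, and units of type $Q_j$ will conceal the remainder.

The functional $K$ is absolutely homogeneous in $\nu$. It is countably subadditive in $\nu$, as one sees by pooling families. It is non-decreasing in $s$, and
\begin{align}
\label{eq:scale}
	K(\nu; cs, x) \leq c^p K(\nu; s, x) \quad \text{for } c \geq 1.
\end{align}

\begin{lemma}
\label{lem:mult}
Let $\beta_1, \beta_2 > 0$ and let $q = \sum_r c_r F'_r$ be a finite sum with $\sum_r \abs{c_r} \leq \beta_1$ and $\abs{q} \leq \beta_2 Q'$. Suppose that $Q'$ and all $F'_r$ are types with mean $G - 1$ and size at most $s'$. Then
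\begin{align*}
	K(q\nu^*; s, x) \leq \beta_1 K(\nu; s + s', x\beta_2/\beta_1).
\end{align*}
\end{lemma}

\begin{proof}
If \eqref{eq:rep} holds, then
\begin{align*}
	\Bigl\lvert q\nu^* - \sum_{r,j} c_r w_j F'_r F_j^* \Bigr\rvert \leq \beta_2 \sum_j b_j Q' Q_j^*.
\end{align*}
The types $F'_r F_j^*$ and $Q'Q_j^*$ are admissible, because $g \mapsto G - 1 - g$ preserves $\{0, \dotsc, G-1\}$. Their sizes are at most $s' + [F_j]$ and $s' + [Q_j]$. Insert this family in \eqref{eq:K}.
\end{proof}

The next lemma is the main step. Put $\theta_k = 1$ and, for $k < l \leq G$,
\begin{align*}
	a_l = l - \max\{l - 1, p/2\} \in (0, 1], \qquad \theta_l = \theta_{l-1} \, \frac{p-1}{p - 1 + a_l}.
\end{align*}
We have $a_{k+1} = k + 1 - p/2$ and $a_l = 1$ for $l > k+1$. Hence
\begin{align}
\label{eq:thetaG}
	\theta_G = \frac{p-1}{p/2 + k} \left( 1 - \frac{1}{p} \right)^{G - k - 1} = 2\gamma.
\end{align}

\begin{lemma}
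\label{lem:induction}
The following bounds hold for all integers $j \geq 0$ and all $x > 0$, $J \geq 1$ and $1 \leq s \leq H$.
\begin{enumerate}[label=\alph*)]
\item For $k \leq l \leq G$,
\begin{align*}
	K(L_J^j; J, x) \leq C^{j+1} J^{\max\{l, p/2\}} x^{\theta_l}.
\end{align*}
\item For $k < l \leq G$,
\begin{align*}
	K(D_H^j; s, x) \leq
	\begin{cases}
		C^{j+1} \left( s^p + H^{p-1} + H^{-a_l} x^{\theta_{l-1}} \right) & \text{if } j < l, \\
		C^{j+1} H^{l-j} H^{-a_l} x^{\theta_{l-1}} & \text{if } j \geq l.
	\end{cases}
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
The type $Q = e^{L_J + L_{-J}}$ has mean zero. By \eqref{eq:dom} and \eqref{eq:size}, $\abs{L_J^j} \leq e^{2j} Q^j$ and $[Q^j] \leq CjJ$. Using only the second sum in \eqref{eq:K} gives $K(L_J^j; J, x) \leq x e^{2j} (J + CjJ)^{p/2}$. This proves a) for $l = k$.

Now let $k < l \leq G$ and assume a) for $l - 1$. Write $a = a_l$ and $\theta = \theta_{l-1}$. The hypothesis reads
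\begin{align}
\label{eq:hyp}
	K(L_J^j; J, x) \leq C^{j+1} J^{l-a} x^{\theta}.
\end{align}
We prove b) and then a) for $l$.

\emph{Step 1: proof of b).}
For $j \geq l$, apply \eqref{eq:hyp} with $H$ in place of $J$ and use $s \leq H$. Let $j < l$. Since Vandermonde matrices are invertible, there are constants $c_0, \dotsc, c_{l-1}$ with $\sum_g c_g g^i / i! = 1(i = j)$ for $0 \leq i < l$, where $0^0 = 1$. Thus
\begin{align*}
	D_H^j = \sum_{g=0}^{l-1} c_g e^{g D_H} - \sum_{i \geq l} \frac{\sum_g c_g g^i}{i!} D_H^i.
\end{align*}
The type $e^{gD_H}$ has mean $g$ and is admissible. By \eqref{eq:size}, $[e^{gD_H}]^p \leq CH^{p-1}$. So the first sum contributes at most $C(s^p + H^{p-1})$ to $K$. By the bound just proved for powers $i \geq l$, the second sum contributes at most $\sum_{i \geq l} (C^{i+1}/i!) H^{-a} x^{\theta} \leq C H^{-a} x^{\theta}$. This proves b).

From here on, $C_0 \geq 1$ is a constant for which both \eqref{eq:hyp} and b) hold.

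\emph{Step 2: finite differences.}
Let $0 < \epsilon \leq 1$, $\Delta = e^{\epsilon L_J} - 1$ and $R = e^{(G-1)D_J}$. We claim that
\begin{align}
\label{eq:claim}
	K(R\Delta^i; J, x) \leq C_1^{i+1} J^l (\epsilon^i x)^{\theta_l} \quad \text{for all integers } i \geq 0.
\end{align}
Neither $C_1$ nor any other constant in this step depends on $\epsilon$. Fix $i$ and define $H > 0$ by $H^{p-1+a} = (\epsilon^i x)^{\theta}$. Then
\begin{align}
\label{eq:balance}
	H^{-a} (\epsilon^i x)^{\theta} = H^{p-1} = (\epsilon^i x)^{\theta_l}.
\end{align}

Suppose first that $H < 2C_0J$. The measure $R\Delta^i$ is a power series in $L_J$ with non-negative coefficients. Applying \eqref{eq:hyp} term by term and using $\theta \leq 1$ gives
\begin{align*}
	K(R\Delta^i; J, x) \leq C_0 e^{GC_0} (e^{\epsilon C_0} - 1)^i J^{l-a} x^{\theta} \leq C^{i+1} J^{l-a} (\epsilon^i x)^{\theta}.
\end{align*}
Since $J^{-a} \leq 2C_0 H^{-a}$, \eqref{eq:claim} follows from \eqref{eq:balance}.

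Suppose next that $H \geq 2C_0J$. We offset the shocks of size $JT$ by rarer shocks of size $-HT$. Put
\begin{align*}
	\Lambda = L_J + (J/H) L_{-H}, \qquad s = (JH^{p-1})^{1/p} \in [J, H].
\end{align*}
The types $e^{\Lambda}$ and $e^{\epsilon\Lambda}$ have mean zero, and $R$ has mean $G - 1$. By \eqref{eq:size}, all three have size at most $Cs$. For complex $z$,
\begin{align}
\label{eq:series}
	R \left( e^{-\epsilon z} e^{\epsilon\Lambda} - 1 \right)^i = \sum_{j \geq 0} z^j q_j,
	\qquad
	q_j = \sum_{r=0}^i \binom{i}{r} (-1)^{i-r} \frac{(-\epsilon r)^j}{j!} \, R e^{r\epsilon\Lambda}.
\end{align}
The absolute values of the coefficients in $q_j$ sum to at most $\sum_r \binom{i}{r} e^r \leq 4^i$. For $\abs{z} = 1$, \eqref{eq:dom} gives
\begin{align*}
	\abs{e^{-\epsilon z} e^{\epsilon\Lambda} - 1} \leq e \, \abs{e^{\epsilon\Lambda} - 1} + \abs{e^{-\epsilon z} - 1} \cdot 1 \leq C_2 \epsilon \, e^{\Lambda}
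\end{align*}
for a constant $C_2 \geq 4$. Cauchy's estimate, applied to the mass at each point, yields $\abs{q_j} \leq (C_2\epsilon)^i R e^{i\Lambda}$.

The types $Re^{r\epsilon\Lambda}$, $r \leq i$, and $Re^{i\Lambda}$ have mean $G-1$ and size at most $C(i+1)s$. Lemma~\ref{lem:mult} with $\beta_1 = C_2^i$ and $\beta_2 = (C_2\epsilon)^i$, followed by \eqref{eq:scale} and $J \leq s$, gives
\begin{align*}
	K \bigl( q_j (D_H^j)^*; J, x \bigr) \leq C^{i+1} K(D_H^j; s, \epsilon^i x).
\end{align*}
Since $L_J = \Lambda - J D_H^*$, substituting $JD_H^*$ for $z$ in \eqref{eq:series} shows that $R\Delta^i = \sum_j J^j q_j (D_H^j)^*$. By b) and \eqref{eq:balance},
\begin{align*}
	K(R\Delta^i; J, x)
	&\leq C^{i+1} \Bigl( \sum_{j < l} J^j C_0^{j+1} (J + 2) H^{p-1} + \sum_{j \geq l} J^j C_0^{j+1} H^{l-j} H^{p-1} \Bigr)
	\\
	&\leq C^{i+1} J^l H^{p-1}.
\end{align*}
The last series is geometric with ratio $C_0J/H \leq 1/2$. By \eqref{eq:balance}, this proves \eqref{eq:claim}.

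\emph{Step 3: proof of a).}
Fix $\epsilon \leq 1/8$ such that $C_1 \epsilon^{\theta_l} \leq 1/4$. The function
\begin{align*}
	\phi_j(z) = (1 + z)^{-(G-1)/(\epsilon J)} \left( \epsilon^{-1} \log(1 + z) \right)^j = \sum_{i \geq 0} c_{ij} z^i
\end{align*}
is analytic on $\abs{z} < 1$. On $\abs{z} = 1/2$ it is bounded by $e^{G/\epsilon} \epsilon^{-j}$, so $\abs{c_{ij}} \leq e^{G/\epsilon} \epsilon^{-j} 2^i$.

For $\abs{w} \leq 2$ we have $e^{\epsilon\abs{w}} - 1 < 1/2$ and $w^j = e^{(G-1)w/J} \phi_j(e^{\epsilon w} - 1)$, and the composed power series converges absolutely. The total variation norm of $L_J$ is $2$, so we may substitute $L_J$ for $w$. This gives $L_J^j = \sum_i c_{ij} R\Delta^i$. By \eqref{eq:claim},
\begin{align*}
	K(L_J^j; J, x) \leq e^{G/\epsilon} \epsilon^{-j} C_1 J^l x^{\theta_l} \sum_{i \geq 0} \left( 2C_1\epsilon^{\theta_l} \right)^i \leq C^{j+1} J^l x^{\theta_l}.
\end{align*}
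Since $l > p/2$, this is a) for $l$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
By rescaling the outcomes we may assume that $M = 1/2$, and hence $B \geq G$. No constant $C$ below depends on $\delta$, which we take small. Since $n \geq 1$, we have $\rho = n^{\gamma} \geq 1$ and
\begin{align}
\label{eq:eta}
	\eta\rho \leq \delta T^{1-p}.
\end{align}
We construct two priors. Their vectors of group means are $(0, 1, \dotsc, G-1)$ and $(\eta, 1, \dotsc, G-1)$, and both vectors lie in $\mathcal{M}$.

\emph{Step 1: imitating a shift of the mean.}
Put $x = \sqrt{n}$, $H = \rho^{1/(p-1)}$ and $s = \rho^{1/p}$, so that $1 \leq s \leq H$. By \eqref{eq:thetaG} we have $\rho = x^{\theta_G}$, and therefore
\begin{align*}
	s^p = H^{p-1} = H^{-a_G} x^{\theta_{G-1}} = \rho.
\end{align*}
Lemma~\ref{lem:induction}b) with $l = G$ gives $K(D_H^j; s, x) \leq C^{j+1}\rho$ for all $j$. The type $E_\eta = e^{\eta D_H}$ has mean $\eta$, and $[E_\eta]^p \leq C\eta\rho$ by \eqref{eq:size}. Expanding the exponential gives $K(E_\eta - 1; s, x) \leq C\eta\rho$. So there is a family that satisfies \eqref{eq:rep} for $\nu = E_\eta - 1$ and
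\begin{align}
\label{eq:cost}
	\sum_j \abs{w_j} (s + [F_j])^p + x \sum_j b_j (s + [Q_j])^{p/2} \leq C\eta\rho.
\end{align}

\emph{Step 2: two mixtures.}
A \emph{mixture} is a countable list of types with non-negative weights. We use the same symbol for the list and for its weighted sum, and we multiply mixtures term by term. The \emph{cost} of a mixture is the weighted sum of $(s + [F])^p$ over its types $F$. By \eqref{eq:size} and $s \geq 1$, cost is submultiplicative. The total weight of a mixture is at most its cost divided by $s^p = \rho$.

Put $d_j = x b_j (s + [Q_j])^{-p/2}$ and
\begin{align*}
	\Gamma = \sum_j \abs{w_j} F_j + \sum_j d_j Q_j.
\end{align*}
By \eqref{eq:cost} and \eqref{eq:eta}, the cost of $\Gamma$ is at most $C\eta\rho \leq 1/2$. Write $\Gamma = \Gamma_0 + \Gamma_1$, where $\Gamma_0$ collects the types with mean zero. Let $\Omega = \sum_{i \geq 0} \Gamma_0^i$. All types in $\Omega$ have mean zero, its total weight is at most $2$, and $\Omega = 1 + \Omega\Gamma_0$. Define the mixtures
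\begin{align*}
	\Pi_0 = 1 + \Omega \Bigl( \sum_j (\abs{w_j} + w_j) F_j + \sum_j d_j Q_j \Bigr),
	\qquad
	\Pi_1 = E_\eta + \Omega\Gamma_0 E_\eta + \Omega\Gamma_1.
\end{align*}
The types in $\Pi_0$ have means in $\{0, 1, \dotsc, G-1\}$, and those in $\Pi_1$ have means in $\{\eta, 1, \dotsc, G-1\}$. Call the first term of each mixture, $1$ or $E_\eta$, its \emph{leading type}. For small $\delta$ we have $[E_\eta] \leq 1$, so multiplying by $E_\eta$ raises costs by a factor of at most $2^p$. In either mixture, the non-leading terms therefore have cost at most $C\eta\rho$ and total weight at most $C\eta$.

\emph{Step 3: the mixtures are close.}
Using $\Omega = 1 + \Omega\Gamma_0$, we find that, as measures,
\begin{align*}
	\Pi_1 - \Pi_0 = \Omega \Bigl( E_\eta - 1 - \sum_j w_j F_j \Bigr).
\end{align*}
Thus $\abs{\Pi_1 - \Pi_0} \leq \sum_j b_j \Omega Q_j$, while $\Pi_0 \geq \sum_j d_j \Omega Q_j$. Write $\nu(y)$ for the mass of $\nu$ at $y$. By the Cauchy--Schwarz inequality,
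\begin{align*}
	\bigl( \Pi_1(y) - \Pi_0(y) \bigr)^2 \leq \Pi_0(y) \sum_j \frac{b_j^2}{d_j} (\Omega Q_j)(y).
\end{align*}
With \eqref{eq:cost} and \eqref{eq:eta} this gives
\begin{align}
\label{eq:hellinger}
	\sum_y \left( \sqrt{\Pi_1(y)} - \sqrt{\Pi_0(y)} \right)^2
	\leq 2 \sum_j \frac{b_j^2}{d_j}
	= \frac{2}{x} \sum_j b_j (s + [Q_j])^{p/2}
	\leq \frac{C\eta\rho}{n}
	\leq \frac{C\delta}{N}.
\end{align}
Both mixtures have total weight at least one. Normalizing them to probability measures $\bar{\Pi}_0$ and $\bar{\Pi}_1$ projects their square roots on the unit ball of $\ell^2$. This projection is a contraction, so the squared Hellinger distance between $\bar{\Pi}_0$ and $\bar{\Pi}_1$ is also at most $C\delta/N$.

\emph{Step 4: the priors.}
Choose $\sigma_0 > 0$ such that $\mathcal{N}(0, \sigma_0^2)$ has $p$th absolute moment $2^{-p}A$. Under prior $\iota \in \{0, 1\}$, each of the first $\lfloor N/G \rfloor$ units independently receives a type according to the weights of $\bar{\Pi}_\iota$. The mean of the type determines the group of the unit. Its outcome vector is a draw from the type plus independent $\mathcal{N}(0, \sigma_0^2)$ noise in each period. The other units are divided evenly among groups $2, \dotsc, G$ and have $\mathcal{N}(0, \sigma_0^2)$ errors. Each realization of the types defines a distribution of the panel that satisfies parts~\ref{as:indep} and~\ref{as:sep} of Assumption~\ref{as:main}.

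A unit of type $F$ has $\E\abs{u_{i1}}^p \leq A/2 + C T^{p-1} [F]^p$. The prior mean of $T^{p-1}[F]^p$ is at most $CT^{p-1}\eta\rho \leq C\delta$. By Markov's inequality, part~\ref{as:moment} fails with prior probability at most $C\delta$.

A unit of the leading type is in group 1 and has $\E\abs{u_{i1}}^p \leq A/2 + C\delta \leq A$. The expected number of units with a non-leading type is at most $CN\eta \leq C\delta m$. Since $q_{\min} < 1/G$, this number exceeds $\min\{m, \lfloor N/G \rfloor - q_{\min}N\}$ with probability at most $C\delta$. Hence each prior gives probability at least $1 - C\delta$ to the set $\mathcal{P}'$ of distributions in $\mathcal{P}$ under which at most $m$ units have $\E\abs{u_{i1}}^p > A$.

\emph{Step 5: conclusion.}
Let $\bar{P}_\iota$ be the marginal law of the panel under prior $\iota$. Before the noise is added, the first $\lfloor N/G \rfloor$ outcome vectors are independent draws from $\bar{\Pi}_\iota$. The other units have the same law under both priors. The squared Hellinger distance is subadditive over products and does not increase when independent noise is added. By Step~3, the total variation distance between $\bar{P}_0$ and $\bar{P}_1$ is at most $C\sqrt{\delta}$. Therefore
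\begin{align*}
	\bar{P}_0 \left( \abs{\tilde{\mu}_1} \geq \eta/2 \right) + \bar{P}_1 \left( \abs{\tilde{\mu}_1 - \eta} \geq \eta/2 \right) \geq 1 - C\sqrt{\delta},
\end{align*}
and so
\begin{align*}
	\sup_{P \in \mathcal{P}'} P \left( \abs{\tilde{\mu}_1 - \mu_1^0} \geq \eta/2 \right) \geq \frac{1 - C\sqrt{\delta}}{2} - C\delta.
\end{align*}
The right-hand side exceeds $1/4$ for small $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
The upper bound is Lemma~\ref{lem:upper}. For the lower bound it suffices to treat the two terms of the rate separately.

For the first term, fix balanced memberships and let all errors be $\mathcal{N}(0, \sigma_0^2)$, with $\sigma_0$ as above. Take two vectors in $\mathcal{M}$ that differ by $\sigma_0/\sqrt{NT}$ in the first component only. The Kullback--Leibler divergence between the two laws is at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence every estimator has error at least $\sigma_0/(2\sqrt{NT})$ with probability at least $1/4$ under one of them.

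If $p = 2G$ or $n < 1$, then $\eta_{N,T} \leq \sqrt{n}/N \leq (NT)^{-1/2}$ and nothing remains to be shown. Otherwise apply Lemma~\ref{lem:lower} with $m = N$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kmeans}]
Lemma~1 of Dzemski and Okui (2021) states that \emph{kmeans} is consistent up to relabeling if the errors are centered and independent over time, the average variance is $o(T)$, the parameter space is bounded, the means are separated, and the group shares are bounded below. These conditions hold along every sequence in $\mathcal{P}$. So, with probability approaching one, each estimated mean is within less than $M/4$ of its true value.

Let $\bar{u}_i = T^{-1}\sum_t u_{it}$. Each unit is assigned to an estimated mean nearest to its time average. On the above event, a misclassified unit thus has $\abs{\bar{u}_i} \geq M/4$, and
\begin{align*}
	\sum_{i \text{ misclassified}} (1 + \abs{\bar{u}_i}) \leq C \sum_{i=1}^N \bar{u}_i^2 = O_p(N/T).
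\end{align*}
It follows that the averages over the estimated groups differ by $O_p(T^{-1})$ from the averages over the true groups. The latter have error $O_p((NT)^{-1/2})$. The estimator is the projection of the former on $[-B, B]$, which does not increase the error.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:m}]
A unit with $\E\abs{u_{i1}}^p \leq A$ has $\sigma_i \leq A^{1/p}$. Since $\log N = o(T)$, it eventually does not satisfy \eqref{eq:noisy}. So $\mathcal{P}(m)$ contains the Gaussian laws used for Theorem~\ref{th:rate} and, if $m \geq 1$, the distributions in Lemma~\ref{lem:lower}. The lower bound follows as for Theorem~\ref{th:rate}.

If $m/N > \eta_{N,T}$, the upper bound is Lemma~\ref{lem:upper}. Suppose that $m/N \leq \eta_{N,T}$, so that $m = o(N)$. Compute the estimator \eqref{eq:estimator} from the first $\lfloor T/2 \rfloor$ periods. With probability approaching one, its error is less than $M/4$.

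Within the same periods take $b = \lceil 16 \log N \rceil$ disjoint blocks of length at least $T/(40\log N)$. Assign each unit to the estimated mean nearest to the median of its $b$ block averages. If unit $i$ does not satisfy \eqref{eq:noisy}, each block average has variance at most $M^2/490$. By Chebyshev's inequality, it misses $\mu^0_{g_i^0}$ by more than $M/4$ with probability less than $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-b/8} \leq N^{-2}$. Hence, with probability approaching one, at most $m$ units are misclassified and each estimated group has at least $q_{\min}N/2$ members.

Now average the outcomes from the remaining periods within each estimated group. These outcomes are independent of the classification. Conditionally on a classification with the two properties just stated, each average has bias at most $Cm/N$ and variance at most $C\sum_i \sigma_i^2/(N^2T) \leq C/(NT)$. Chebyshev's inequality completes the proof.
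\end{proof}

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bahadur, R. R. and L. J. Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Annals of Mathematical Statistics} 27, 1115--1122.
\item Bonhomme, S. and E. Manresa (2015). Grouped patterns of heterogeneity in panel data. \emph{Econometrica} 83, 1147--1184.
\item Devroye, L., M. Lerasle, G. Lugosi, and R. I. Oliveira (2016). Sub-Gaussian mean estimators. \emph{Annals of Statistics} 44, 2695--2725.
\item Dzemski, A. and R. Okui (2021). Convergence rate of estimators of clustered panel models with misclassification. \emph{Economics Letters} 203, 109844. We follow the numbering of arXiv:2008.04708.
\item Heinrich, P. and J. Kahn (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Annals of Statistics} 46, 2844--2870.
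\item Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113, 221--253.
\item Liang, Y. and H. Yuan (2020). Learning entangled single-sample Gaussians in the subset-of-signals model. arXiv:2007.05557.
\item Lindsay, B. G. (1989). Moment matrices: applications in mixtures. \emph{Annals of Statistics} 17, 722--740.
\item Nishi, M. (2025). K-means panel data clustering in the presence of small groups. arXiv:2508.15408.
\item Nishi, M. and R. Okui (2026). Inference methods for unit-specific coefficients in panel data models with latent group structure. arXiv:2606.22035.
\item Pensia, A., V. Jog, and P.-L. Loh (2019). Estimating location parameters in entangled single-sample distributions. arXiv:1907.03087.
\item Rabani, Y., L. J. Schulman, and C. Swamy (2014). Learning mixtures of arbitrary distributions over large discrete domains. \emph{Proceedings of the 5th Conference on Innovations in Theoretical Computer Science}.
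\item Su, L., Z. Shi, and P. C. B. Phillips (2016). Identifying latent structures in panel data. \emph{Econometrica} 84, 2215--2264.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Wu, Y. and P. Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Transactions on Information Theory} 62, 3702--3720.
\item Wu, Y. and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Annals of Statistics} 48, 1981--2007.
\end{list}

\end{document}
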